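# Random Knots and Oversmoothed Covariances Approach the Karhunen–Loève Bound in Low-Rank Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive process builds $k$ basis functions from a covariance function and $k$ knots. The usual advice is to use the true covariance and evenly spread knots. We examine this advice when the rank, rather than the noise, limits accuracy. The setting is a Matérn process on a bounded Lipschitz domain in dimension $d\ge2$, with location and knot densities that are bounded above and below and almost everywhere continuous. Draw the knots independently from a suitable power of the location density, and use a Matérn covariance of large smoothness $\hat\nu$. We prove that, as $k\to\infty$, the mean squared error is within a factor $1+O(\hat\nu^{-\alpha})$, for any $\alpha<1$, of the best possible with $k$ prespecified basis functions. With an adjusted nugget, this holds for noisy data whenever $k$ is of smaller order than the effective dimension. Lattice knots stay a fixed factor from this bound for every $\hat\nu$. So do support points, if the locations are nonuniform. For random or space-filling knots, we also show that every increase of $\hat\nu$ beyond the true smoothness strictly lowers the asymptotic approximation error.

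## 1 Introduction

Gaussian processes (GPs) are a standard tool for spatial prediction, and their cubic cost is often avoided by working with a small number of basis functions. Consider data

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the $x_i\in\mathcal X\subset\mathbb R^d$ have density $p$, $f\sim\mathrm{GP}(0,c)$, $\epsilon_i\sim\mathcal N(0,\tau^2)$, and all these variables are independent. Choose knots $z_1,\dots,z_k\in\mathcal X$ independently of $f$, a working covariance $\hat c$ and a working nugget $\hat\tau^2$. The predictive process (Banerjee et al., 2008) predicts $f$ by

$$\tilde f_{\hat c}=\arg\min_{s\in S}\ \sum_{i=1}^n\{y_i-s(x_i)\}^2+\hat\tau^2\|s\|_{\hat c}^2,\qquad S=\operatorname{span}\{\hat c(\cdot,z_j)\}_{j=1}^k,$$

where $\|\cdot\|_{\hat c}$ is the reproducing kernel Hilbert space norm. The cost is $O(nk^2)$.

Write $V(g)=\int|g|^2p$, and let $R_k=\mathbb E_f\min_{s\in S}V(f-s)$ be the approximation error of the basis. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $c$ in $L^2(p)$, then

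$$\mathbb EV(\tilde f_{\hat c}-f)\ \ge\ \mathbb ER_k\ \ge\ \sum_{r>k}\mu_r. \tag{1}$$

The last term is the Karhunen–Loève (KL) bound. It applies to any $k$ basis functions chosen independently of $f$.

Most theory for low-rank prediction concerns rates (Rudi et al., 2015; Burt et al., 2020; Nieman et al., 2022). For polynomially decaying spectra, determinantal sampling of the knots comes within a constant factor of the best rank-$k$ error (Dereziński et al., 2020; see also Belhadji et al., 2020). Schreiber (2026) optimizes the knots to align $S$ with the leading eigenfunctions, and finds evenly spaced optimizers in experiments. These works build $S$ from a given kernel, and none obtains the constant one at rank $k$ for Matérn processes.

Sharp constants are known for structured knots. For lattices they come from sampling theory (Petersen and Middleton, 1962; de Boor et al., 1994; Blu and Unser, 1999). On the line, splines of growing order approach the ideal low-pass filter for equispaced knots (Aldroubi et al., 1992). They also recover band-limited functions from complete interpolating sequences (Lyubarskii and Madych, 1994). Independent random knots have close pairs and large holes, so these methods do not apply to them.

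Song, Dai and Genton (2022) study the knots and the working covariance together. They recommend support points (Mak and Joseph, 2018), which mimic $p$, and random knots perform worst in their experiments with uniform locations. They also observe that an oversmoothed covariance can outperform the true one when $k$ is small. This suggests a question. *If the covariance is chosen deliberately, how close can a predictive process come to the KL bound, and with which knots?*

Our main result, Theorem 3, is that it can come arbitrarily close, and that independent random knots suffice. Grids cannot, and neither can knots that mimic a nonuniform $p$. We also prove that the gain from oversmoothing is systematic.

Section 2 states the results, Section 3 evaluates them in two examples, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Sharp Constants for Low-Rank Approximations

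### 2.1 Fixed covariance function

We use three regularity conditions.

**[R1]** $\mathcal X$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$, with $d\ge2$.

**[R2]** The location density $p$ and the knot density $q$ are bounded away from $0$ and $\infty$ on $\mathcal X$ and are almost everywhere continuous.

**[R3]** The true covariance is Matérn:
$$c(x,x')=b\int e^{i\xi\cdot(x-x')}(\kappa^2+|\xi|^2)^{-m}\,d\xi,\qquad m=\nu+d/2,\quad b,\kappa,\nu>0.$$
The working covariance has the same form, with positive parameters $\hat b,\hat\kappa$ and $\hat\nu\ge\nu$ that do not depend on $k$ or $n$.

We hold $\hat\kappa$ fixed and write $R_k(\hat\nu)$. Knots have *limiting density* $q$ if their empirical distribution converges weakly to $q(x)\,dx$. Put $\gamma=1+2\nu/d$ and $\hat\gamma=1+2\hat\nu/d$. With $\omega_d$ the volume of the unit ball, define

$$J(q)=A\int_{\mathcal X}p\,q^{1-\gamma},\qquad A=\frac{b\,\omega_d^{\gamma}(2\pi)^{d(1-\gamma)}}{\gamma-1}.$$

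By Hölder's inequality, $J$ has the unique minimizer $q^*\propto p^{1/\gamma}$, and its minimum is $J^*=A(\int p^{1/\gamma})^\gamma$. Power-law knot densities of this kind are familiar for univariate splines (Agarwal and Studden, 1980). The eigenvalue asymptotics of Widom (1963) give

$$\mu_r\sim(\gamma-1)J^*r^{-\gamma},\qquad\text{so}\qquad\sum_{r>k}\mu_r\sim J^*k^{1-\gamma}. \tag{2}$$

For a lattice $\Lambda$, let $\mathcal V$ be the Voronoi cell of its dual, and let $B$ be the centered ball of the same volume. Define
$$\Gamma(\Lambda)=\int_{\mathcal V^c}|\xi|^{-d\gamma}d\xi\Big/\int_{B^c}|\xi|^{-d\gamma}d\xi .$$

**Theorem 1** (Lower bounds). *Assume [R1]–[R3].*

*(a) There is $\delta>0$, depending only on $d,\nu,\hat\nu$, such that any knots with limiting density $q$ satisfy*
$$\liminf_{k\to\infty}k^{\gamma-1}R_k(\hat\nu)\ge(1+\delta)J(q).$$

*(b) If the knots are $\mathcal X\cap h\Lambda$ with $h\to0$, then for every $\hat\nu$,*
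$$\liminf k^{\gamma-1}R_k(\hat\nu)\ge\Gamma(\Lambda)\,J(1/|\mathcal X|).$$
*Moreover, $\inf_\Lambda\Gamma(\Lambda)>1$.*

Part (b) is the classical aliasing obstruction, carried over to a bounded domain. Support points of $p$ have limiting density $p$ (Mak and Joseph, 2018). By part (a), they lose at least the factor $J(p)/J^*$ for every $\hat\nu$. This factor exceeds one unless $p$ is uniform.

### 2.2 Oversmoothed covariance function

The next theorem shows that the true covariance does not give the best basis.

**Theorem 2** (Oversmoothing helps). *Assume [R1]–[R3]. Suppose that the knots are drawn independently from $q$, or that they have limiting density $q$ and covering radius $O(k^{-1/d})$. If $\nu\le\hat\nu_1<\hat\nu_2$, then*
$$\limsup_{k\to\infty}\frac{\mathbb ER_k(\hat\nu_2)}{\mathbb ER_k(\hat\nu_1)}<1.$$

For lattices, the improvement stops short of the KL bound. For random knots it does not.

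**Theorem 3** (Random knots). *Assume [R1]–[R3], and draw the knots independently from $q$. For every $\alpha<1$ there are $C$ and $\nu_0$ such that, for all $\hat\nu\ge\nu_0$,*
$$\limsup_{k\to\infty}k^{\gamma-1}\,\mathbb ER_k(\hat\nu)\le(1+C\hat\nu^{-\alpha})J(q).$$
*In particular, for $q=q^*$,*
$$\limsup_{k\to\infty}\frac{\mathbb ER_k(\hat\nu)}{\sum_{r>k}\mu_r}\le1+C\hat\nu^{-\alpha}.$$

Exactly $k$ knots are used, and no optimization or eigendecomposition is needed. By Theorem 1, for one sufficiently large $\hat\nu$ these knots asymptotically beat every lattice, whichever working smoothness the lattice is given. They also beat the true covariance combined with any knots whose limiting density satisfies [R2].

To pass to noisy data, we use the order of nugget proposed by Song, Dai and Genton (2022, Theorem 3).

**Theorem 4** (Adjusted nugget). *Assume [R1]–[R3], and draw the knots independently from $q$, independently of the data. If $k\to\infty$, $k=o(n^{1/\gamma})$ and $\hat\tau^2=n^{1-\hat\gamma/\gamma}$, then*
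$$\mathbb EV(\tilde f_{\hat c}-f)=\mathbb ER_k(\hat\nu)+o(k^{1-\gamma}).$$

Here $n^{1/\gamma}$ is the order of the effective dimension. In this range, Theorem 3 therefore holds for the prediction error itself. The lower bounds of Theorem 1 transfer for every $n$, by (1).

The mechanism is as follows. Raising $\hat\nu$ applies a smoothing operator to $S$, as in subspace iteration (Halko et al., 2011), and pushes $S$ toward low frequencies. A lattice cannot distinguish aliased frequencies, so it fills only a Voronoi cell. Random knots can fill the ball, because of the following estimate.

**Proposition 1** (Random Fourier determinants). *Let $d\ge2$, and let $I\subset\mathbb Z^d$ consist of $N$ vectors of length at most $\rho N^{1/d}$. Let $z_1,\dots,z_N$ be independent and uniform on $[0,1)^d$, and put $\Phi_j=(N^{-1/2}e^{2\pi i v\cdot z_l})_{l\le j,\,v\in I}$. Then, for $j\le N$,*
$$\mathbb E\log\det(\Phi_j\Phi_j^*)\ge-C(d,\rho)\sum_{l=0}^{j-1}(1-l/N)^{-2/d}.$$

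Hadamard's inequality bounds this determinant by one. For $d\ge3$ and $j=N$, the proposition bounds its expected logarithm below by $-CN$. For $d=1$ and consecutive frequencies, the expected logarithm is $-N\log N$ (Tucci and Whiting, 2012, Theorem 2).

## 3 Examples

Take $\mathcal X=[0,1]^2$ and $\nu=3/2$, as in the simulations of Song, Dai and Genton (2022). The asymptotic exponent is then $\gamma=5/2$. If $\mathcal V$ is a regular $j$-gon, polar coordinates give

$$\Gamma=\frac j\pi\Big(\frac j\pi\tan\frac\pi j\Big)^{\nu}\int_0^{\pi/j}\cos^{2\nu}\theta\,d\theta .$$

We consider uniform locations and their nonuniform design, in which $p=3$ on $[0,1/2]^2$ and $p=1/3$ elsewhere. The table bounds the asymptotic ratio of the error to the KL bound. The lower bounds hold for every $\hat\nu$.

| Knots | Uniform $p$ | Nonuniform $p$ |
|---|---|---|
| Square lattice | $\ge1.077$ | $\ge1.521$ |
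| Hexagonal lattice | $\ge1.013$ | $\ge1.430$ |
| Support points of $p$ | $>1$ | $\ge2.037$ |
| Random, from $q^*$ | $\le1+C\hat\nu^{-\alpha}$ | $\le1+C\hat\nu^{-\alpha}$ |

In the nonuniform design, the dense quarter holds 75% of the data, while $q^*$ gives it about 45% of the knots. These figures are limits and need not describe a finite experiment. The simulation in that paper favored support points for this design, but it had $k>n^{1/\gamma}$, outside the range of Theorem 4.

## 4 Discussion

When rank limits accuracy, the working covariance serves mainly to generate a basis. For that purpose it should be smoother than the truth. With enough smoothness, the clusters and holes of a random design cost arbitrarily little, whereas the periodicity of a grid has a fixed cost.

The results have several limits. We let $k\to\infty$ before $\hat\nu\to\infty$, and we do not claim that the rate in $\hat\nu$ is sharp. Large $\hat\nu$ makes the kernel matrices ill conditioned. We treat the predictive mean only, and Theorem 4 does not cover $k\asymp n^{1/\gamma}$. It remains open whether support points of $q^*$ also satisfy the conclusion of Theorem 3.

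## Supplementary Materials

Functions may be complex valued, and $\hat m=\hat\nu+d/2$. The symbol $o(1)$ refers to $k\to\infty$ with all other parameters fixed. Independent knots from $q$ have limiting density $q$ almost surely, so bounded $o(1)$ terms pass to expectations. Our comparison of traces in space and frequency follows the approach of Landau (1967).

### S1 Reduction to traces

Let $e_\xi(x)=e^{i\xi\cdot x}$. Let $B_t$ be the centered ball of volume $(2\pi)^dkt$, and let $\Pi_t$ be the projection of $L^2(\mathbb R^d)$ onto frequencies in $B_t$. For a subspace $W\subset L^2(p)$, put

$$M_W(t)=\frac1{(2\pi)^dk}\int_{B_t}\min_{s\in W}V(e_\xi-s)\,d\xi\ \in[0,t],\qquad M=M_S.$$

The spectral representation of $f$ gives $R_k=b\int(\kappa^2+|\xi|^2)^{-m}\min_{s\in S}V(e_\xi-s)\,d\xi$. Integration by parts yields

$$k^{\gamma-1}R_k=\int_0^\infty w_k(t)M(t)\,dt,\qquad w_k(t)=-(\gamma-1)A\,\frac{d}{dt}(\kappa_k+t^{2/d})^{-m}, \tag{S1}$$

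where $\kappa_k$ is a constant multiple of $k^{-2/d}$. Hence $\int w_k=O(k^\gamma)$ and $0\le w_k\uparrow w$, where $w(t)=A\gamma(\gamma-1)t^{-\gamma-1}$. Also,

$$J(q)=\int_0^\infty w(t)M_q(t)\,dt,\qquad M_q(t):=\int_{\mathcal X}p\,(t-q)_+ .$$

If $V(g)\le1$, Plancherel's theorem gives $\int|\langle e_\xi,g\rangle_{L^2(p)}|^2d\xi\le(2\pi)^d\sup p$. Therefore

$$0\le M_W(t)-M_{W'}(t)\le(\sup p)\dim(W'/W)/k\qquad\text{for }W\subset W'. \tag{S2}$$

**Lemma 1.** *For knots as in Theorem 2 and large $k$, $\mathbb EM(t)\le Ct^{\hat\gamma+1/2}$ for $1/k\le t\le1$. The constant may depend on $\hat\nu$.*

*Proof.* Suppose $Y\subset\mathcal X$ has sufficiently small covering radius $h$. A function vanishing on $Y$ has $L^2(\mathcal X)$ norm at most $Ch^{\hat m}$ times its $H^{\hat m}(\mathcal X)$ norm (Arcangéli et al., 2007). For $\xi\in B_t$, both $e_\xi$ and its kernel interpolant on $Y$ have squared $H^{\hat m}(\mathcal X)$ norm at most $C(kt)^{\hat\gamma}$. So the span $W$ of the translates centered on $Y$ satisfies
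$$M_W(t)\le Ct(h^dkt)^{\hat\gamma}.$$
This settles the deterministic case.

For random knots, take $h^d=C_1\log(e/t)/k$ and a maximal $h$-separated subset of $\mathcal X$. Add to the knots each point of this subset that has no knot within distance $h$. The covering radius becomes at most $2h$. The expected number of added points is at most $Ck\exp(-c_0kh^d)$, which is at most $Ckt^{\hat\gamma+1}$ for large $C_1$. Now apply (S2). ∎

For such knots, $(0,1/k)$ therefore contributes $o(1)$ to the expectation of (S1). On the remaining range, $w_k\mathbb EM$ is dominated by the integrable function $Cw(t)\min(t,t^{\hat\gamma+1/2})$. In particular, $\mathbb ER_k=O(k^{1-\gamma})$.

**Lemma 2.** *Let $K$ be compact and $U\supset K$ open. Let $P$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto a span of finitely many $\hat c(\cdot,z)$ with $z\in K$. Then $\|1_{U^c}P\|_{\rm HS}\le C(K,U,\hat c)$.*

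*Proof.* Let $\mathcal D$ be the inverse of convolution with $\hat c$, which is a multiple of $(\hat\kappa^2-\Delta)^{\hat m}$. Take $\chi\in C_c^\infty(U)$ with $\chi=1$ on $K$. For $x\notin U$, put $T(x,\cdot)=\mathcal D[\chi\,\hat c(x,\cdot)]$. For $z\in K$ we have $\int T(x,y)\hat c(y,z)\,dy=\hat c(x,z)$, so $1_{U^c}P=TP$. The Matérn kernel is smooth off the diagonal and its derivatives decay exponentially. Hence $T$ is square integrable. ∎

Since $\|\Pi_t1_U\|_{\rm HS}^2=kt|U|$, it follows that

$$\operatorname{tr}(P\Pi_t)^{1/2}=\|\Pi_tP\|_{\rm HS}\le(kt|U|)^{1/2}+C. \tag{S3}$$

Cut $\mathcal X$ into cells $Q$ by a cubic grid, ignoring cells of zero volume. Let $p_Q^-$ and $p_Q^+$ be the infimum and supremum of $p$ on $Q$. Let $q_Q^-$ and $q_Q$ be the infimum and mean of $q$ on $Q$. By [R2], these step functions converge almost everywhere to $p$ and $q$ as the grid is refined. Let $P_Q$ be the projection belonging to the knots in $Q$, and put
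$$n_Q(t)=\operatorname{tr}(P_Q\Pi_t)/k.$$
If the knots have limiting density $q$, then (S3) and the rank of $P_Q$ give

$$n_Q(t)\le|Q|\min(t,q_Q)+o(1). \tag{S4}$$

**Lemma 3.** *If the knots have limiting density $q$, then*
$$\sum_Qp_Q^-\{t|Q|-n_Q(t)\}-o(1)\le M(t)\le\sum_Qp_Q^+\{t|Q|-n_Q(t)\}+o(1).$$

*Proof.* Since $M$ is monotone in the weight $p$, it suffices to prove asymptotic equality for a weight equal to a constant $p_Q>0$ on each cell.

Fix $\varepsilon>0$. Choose compact sets $K_Q\subset\operatorname{int}Q$ that together contain all but $\varepsilon k$ knots for large $k$. By Lemma 2, the span belonging to the knots in $K_Q$ has a subspace $W_Q$, of codimension bounded in $k$, on which $\|1_{Q^c}s\|_2\le\varepsilon\|s\|_2$. Replace $S$ by $\sum W_Q$, and $P_Q$ by the projection onto $W_Q$. By (S2), this changes $M$ and $n_Q$ by $O(\varepsilon)+o(1)$.

Next replace each $W_Q$ by $1_QW_Q$. The maps $1_Qs\mapsto s$ in $L^2(\mathbb R^d)$ and $\sum1_Qs_Q\mapsto\sum s_Q$ in $L^2(p)$ are within $O(\varepsilon)$ of the identity. The corresponding projections have rank at most $k$ and move by $O(\varepsilon)$ in operator norm. So $M$ and $n_Q$ again change by $O(\varepsilon)$.

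For the space $\bigoplus1_QW_Q$, Plancherel's theorem gives exactly $M(t)=\sum p_Q\{t|Q|-n_Q(t)\}$. Let $\varepsilon\to0$. ∎

### S2 Dependence on the smoothness

Superscripts $(1)$ and $(2)$ refer to two working smoothnesses $\hat\nu_1<\hat\nu_2$.

**Lemma 4.** *For any knots, $n_Q^{(2)}(t)\ge n_Q^{(1)}(t)$. If the knots have limiting density $q$ and $t\ge\theta q_Q$ with $\theta>0$, then for large $k$,*
$$n_Q^{(1)}(t)\ge t|Q|/2\quad\Longrightarrow\quad n_Q^{(2)}(t)\ge n_Q^{(1)}(t)+c_1t|Q|,$$
*where $c_1>0$ depends only on $d,\theta,\hat\nu_1,\hat\nu_2$.*

*Proof.* Put $\beta=2\hat m$ and $L(\xi)=\log(\hat\kappa^2+|\xi|^2)$. On the Fourier side, $P=P_Q$ equals $TG^{-1}T^*$. Here $Ta=e^{-\beta L/2}\sum_ja_je^{-i\xi\cdot z_j}$, the sum runs over the distinct knots in $Q$, and $G=T^*T$. For $\beta>d/2$, differentiation gives
$$\partial_\beta P=PLP-\tfrac12(LP+PL),$$
which is the double-bracket flow of Brockett (1991). Using $P(\xi,\xi)=\int|P(\xi,\xi')|^2d\xi'$, we obtain

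$$\partial_\beta\operatorname{tr}(P\Pi_t)=\int_{B_t}\int_{B_t^c}\{L(\xi')-L(\xi)\}|P(\xi,\xi')|^2\,d\xi'd\xi\ \ge0, \tag{S5}$$

$$\partial_\beta\log\det G=-\operatorname{tr}(LP),\qquad\partial_\beta\operatorname{tr}(LP)=-\tfrac12\iint\{L(\xi')-L(\xi)\}^2|P(\xi,\xi')|^2\le0. \tag{S6}$$

The first claim follows from (S5).

For the second, put $N_0=kt|Q|$ and $\Pi=\Pi_t-\Pi_{t/4}$. For large $k$, the cell contains at most $2N_0/\theta$ knots. By (S5), the hypothesis, and (S4) at $\hat\nu_2$, we have $\operatorname{tr}(P\Pi)\ge N_0/5$ for all $\hat\nu\in[\hat\nu_1,\hat\nu_2]$. The Cauchy–Schwarz inequality then gives $\|\Pi P\Pi\|_{\rm HS}\ge c_0N_0^{1/2}$.

Rescale space so that $B_t$ has radius one. Then $\hat\kappa\le1$ for large $k$. Let $\Pi'$ project onto $|\xi|>2$, and let $\mathcal D=(\hat\kappa^2-\Delta)^{\hat m}$. Let $\psi$ be the indicator of the $2\eta$-neighborhood of the knots, mollified at scale $\eta$. Then $\psi=1$ at the knots, $\|\psi\|_2^2\le C\eta^dN_0$, and the derivatives of $\psi$ are bounded in terms of $\eta$.

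For $s$ in the range of $P$, $\mathcal Ds$ is a measure on the knots. Therefore
$$\Pi P\Pi=\Pi\mathcal D^{-1}\psi\mathcal D(1-\Pi')P\Pi+\Pi\mathcal D^{-1}\psi\mathcal D\,\Pi'P\Pi .$$
The first term has Hilbert–Schmidt norm at most $C\|\psi\|_2$. The operator $\Pi\mathcal D^{-1}\psi\mathcal D$ has norm at most $C_\eta$, because multiplication by $\psi$ is bounded on $H^{-\beta}$. Thus
$$c_0N_0^{1/2}\le C\eta^{d/2}N_0^{1/2}+C_\eta\|\Pi'P\Pi\|_{\rm HS}.$$
Choosing $\eta$ small gives $\|\Pi'P\Pi\|_{\rm HS}^2\ge c_2N_0$. When $|\xi|\le1$ and $|\xi'|\ge2$, we have $L(\xi')-L(\xi)\ge\log(5/2)$. Integrating (S5) over $\beta$ finishes the proof. ∎

### S3 Proofs of Theorems 1 and 2

**Theorem 1(a).** Apply Lemma 4 with $t=q_Q$, $\hat\nu_1=\hat\nu$ and $\hat\nu_2=\hat\nu+1$, taking $c_1\le1/2$. Whether or not its hypothesis holds, (S4) gives $n_Q(q_Q)\le(1-c_1)q_Q|Q|+o(1)$. Since $n_Q$ is nondecreasing in $t$,
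$$t|Q|-n_Q(t)\ge|Q|\Big[(t-q_Q)_++\{t-(1-c_1)q_Q\}_+1_{\{t\le q_Q\}}\Big]-o(1).$$
The integral of the bracket against $w$ is $(1+\delta)Aq_Q^{1-\gamma}$, where $\delta>0$ depends only on $c_1$ and $\gamma$. By Lemma 3, (S1) and Fatou's lemma,
$$\liminf k^{\gamma-1}R_k\ge(1+\delta)A\sum_Qp_Q^-q_Q^{1-\gamma}|Q|.$$
Now refine the grid. ∎

**Theorem 1(b).** Let $\Lambda_h^*=\{\xi:\xi\cdot z\in2\pi\mathbb Z\text{ for all }z\in h\Lambda\}$, with Voronoi cell $\mathcal V_h$. Let $\bar P$ project onto the closed span of all the translates $\hat c(\cdot,z)$, $z\in h\Lambda$. Dividing the Fourier transform of $\hat c$ by the square root of its periodized square, and normalizing, gives a function $\phi$ whose lattice translates form an orthonormal basis of this span.

Let $\bar\Pi$ project onto frequencies in $B_t+\Lambda_h^*$. This set is periodic, so $\bar\Pi$ commutes with $\bar P$. Points of $\mathcal V_h$ are shortest in their cosets, so $\|\bar\Pi\phi\|_2^2=|B_t\cap\mathcal V_h|/|\mathcal V_h|$. For an open neighborhood $U$ of $\bar Q$, Lemma 2 gives
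$$\|\Pi_tP_Q\|_{\rm HS}\le\|\bar\Pi\bar PP_Q\|_{\rm HS}\le\|\bar\Pi\bar P1_U\|_{\rm HS}+C,$$
and
$$\|\bar\Pi\bar P1_U\|_{\rm HS}^2=\int_U\sum_{z\in h\Lambda}|\bar\Pi\phi(x-z)|^2dx .$$
Each period cell has volume $(2\pi)^d/|\mathcal V_h|$ and contributes $\|\bar\Pi\phi\|_2^2$. Shrinking $U$, we get
$$n_Q(t)\le|Q|\,\frac{|B_t\cap\mathcal V_h|}{(2\pi)^dk}+o(1).$$
By Lemma 3 and refinement of the grid, $M(t)\ge|B_t\setminus\mathcal V_h|/\{(2\pi)^dk\}-o(1)$. Since $|\mathcal V_h|\sim(2\pi)^dk/|\mathcal X|$, Fatou's lemma in (S1) gives the stated bound.

Finally, let $r$ be the radius of $B$. The numerator of $\Gamma$ exceeds its denominator by at least $\int_{B\setminus\mathcal V}(|\xi|^{-d\gamma}-r^{-d\gamma})\,d\xi$. Ball packings in a fixed dimension $d\ge2$ have density bounded away from one. So $\mathcal V$ has a facet within $(1-c_d)r$ of the origin, and $B\setminus\mathcal V$ contains a cap of fixed proportions. ∎

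**Theorem 2.** Lemma 3 gives
$$M^{(1)}(t)-M^{(2)}(t)\ge\sum_Qp_Q^-\{n_Q^{(2)}(t)-n_Q^{(1)}(t)\}-t\sum_Q(p_Q^+-p_Q^-)|Q|-o(1).$$
By Lemma 4 and refinement of the grid,

$$\liminf_{k\to\infty}\mathbb E\{M^{(1)}(t)-M^{(2)}(t)\}\ge0\qquad\text{for every }t. \tag{S7}$$

By Lemma 3 and (S4), the cells with $n_Q^{(1)}(t)<t|Q|/2$ have expected total volume at most $2\mathbb EM^{(1)}(t)/(t\inf p)+o(1)$. For small $t$, Lemma 1 makes this less than $|\mathcal X|/2$. On the other cells, Lemma 4 applies with $\theta=t/\sup q$, and $c_1$ does not depend on the grid. Hence (S7) is strict for all small $t$.

Fatou's lemma, with the domination noted after Lemma 1, gives $\liminf k^{\gamma-1}\mathbb E\{R_k(\hat\nu_1)-R_k(\hat\nu_2)\}>0$. Since $\mathbb ER_k(\hat\nu_1)=O(k^{1-\gamma})$, the theorem follows. ∎

### S4 Proof of Proposition 1

Work on the unit torus and fix $j<N$. Let $Z$ project onto the trigonometric polynomials with frequencies in $I$ that vanish at $z_1,\dots,z_j$. Put
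$$g(x)=Z(x,x)/N\in[0,1],\qquad\varepsilon=1-j/N.$$
Gram–Schmidt orthogonalization gives $\det(\Phi_{j+1}\Phi_{j+1}^*)=g(z_{j+1})\det(\Phi_j\Phi_j^*)$. It therefore suffices to prove

$$\mathbb E\int-\log g\le C\varepsilon^{-2/d}. \tag{S8}$$

Call a cube *good* if it contains a point where $g\ge\varepsilon/2$, and *bad* otherwise. The whole torus is good, since $Z$ has rank at least $\varepsilon N$. Let $Q$ be a cube of side $rN^{-1/d}\le1$.

*Step 1: large cubes are rarely bad.* Put $Y=\int_QZ(x,x)\,dx$. The law of $Z$ is translation invariant, so $\mathbb EY\ge\varepsilon N|Q|$.

Let $Y_l$ be the value of $Y$ when $z_l$ is omitted. Omitting a point adds to $Z$ a projection of rank at most one, whose law is also translation invariant. Hence $0\le Y_l-Y\le1$ and $\mathbb E(Y_l-Y)\le|Q|$. The Efron–Stein inequality gives
$$\operatorname{Var}Y\le\sum_l\mathbb E(Y_l-Y)^2\le N|Q|.$$
By Chebyshev's inequality, $\mathbb P(Q\text{ is bad})\le4\varepsilon^{-2}r^{-d}$.

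*Step 2: good cubes have a controlled logarithmic integral.* Suppose $g(x_0)\ge\varepsilon/2$ with $x_0\in Q$. For a unit vector $\theta$, put $\varphi(\zeta)=g(x_0+\zeta\theta\operatorname{diam}Q)$. This is an entire function of exponential type $\sigma\le Cr$, bounded by one on $\mathbb R$. Such functions satisfy $|\varphi(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}$ and, for $\operatorname{Im}\zeta>0$,
$$\log|\varphi(\zeta)|\le\sigma\operatorname{Im}\zeta+\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}\zeta}{|u-\zeta|^2}\log|\varphi(u)|\,du$$
(Boas, 1954, Chapter 6).

By the sub-mean-value inequality on the unit circle, some $\zeta$ with $|\zeta|=1$ and $\operatorname{Im}\zeta\ge1/2$ satisfies $\log|\varphi(\zeta)|\ge3\log(\varepsilon/2)-2\sigma$. At this $\zeta$ the Poisson kernel is bounded below on $[0,1]$, and the integrand is nonpositive everywhere. So $\int_0^1-\log\varphi\le C\{r+\log(2/\varepsilon)\}$. Integrating in polar coordinates about $x_0$ gives
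$$\int_Q-\log g\le C|Q|\{r+\log(2/\varepsilon)\}.$$

*Step 3: sum over scales.* Put $r_0=\varepsilon^{-2/d}$, so that $\log(2/\varepsilon)\le Cr_0$. If $r_0\ge N^{1/d}$, apply Step 2 to the torus. Otherwise consider the dyadic cubes with $r\ge r_0$. Every point lies either in a good cube of the finest of these generations, or in a bad cube with a good parent. In the second case, bound the integral over the cube by the integral over its parent. Steps 1 and 2 give
$$\mathbb E\int-\log g\le Cr_0+C\sum_{r\ge r_0}r\cdot\varepsilon^{-2}r^{-d}\le Cr_0,$$
where the sum runs over the dyadic generations and converges because $d\ge2$. This proves (S8). ∎

### S5 Proof of Theorem 3

**Lemma 5.** *Let $P$ be the projection belonging to $N$ independent uniform knots in a fixed cube $Q$. Let $\bar n(u)=\mathbb E\operatorname{tr}(P\Pi^u)/N$, where $\Pi^u$ projects onto the centered frequency ball of volume $(2\pi)^dNu/|Q|$. Put $\Delta_N(u)=\{\min(u,1)-\bar n(u)\}_+$. If $\beta=2\hat m\ge2d$, then*
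$$\limsup_{N\to\infty}\int_0^\infty\Delta_N(u)\frac{du}u\le C_d\frac{\log\beta}\beta .$$

*Proof.* Rescale $Q$ to the unit cube, which only changes $\hat\kappa$. Let $\Omega$ be the radius of the ball of volume $(2\pi)^dN$. Normalize the objects in (S6) as
$$L(\xi)=\log\frac{\hat\kappa^2+|\xi|^2}{\Omega^2},\qquad G_\beta=\frac1{(2\pi)^dN}\int e^{-\beta L(\xi)}\mathbf e(\xi)\mathbf e(\xi)^*\,d\xi,$$
where $\mathbf e(\xi)=(e^{i\xi\cdot z_j})_{j\le N}$. The identities (S6) are unaffected, and they imply

$$(\beta-d)\operatorname{tr}(LP)\le\log\det G_d-\log\det G_\beta. \tag{S9}$$

*Upper bound for $\det G_d$.* The matrix $G_d$ is $\Omega^{2d}/N$ times the kernel matrix of a fixed Matérn covariance. By (2), the eigenvalues of that covariance on the unit cube satisfy $\mu_r'\sim C_dr^{-2}$. Fredholm's expansion and $N!\le N^N$ give
$$\mathbb E\det G_d=N!\Big(\frac{\Omega^{2d}}N\Big)^N\sum_{r_1<\dots<r_N}\mu'_{r_1}\cdots\mu'_{r_N}\le\prod_r(1+\Omega^{2d}\mu_r').$$
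Since $\Omega^{2d}$ is a constant multiple of $N^2$, Jensen's inequality yields $\limsup N^{-1}\mathbb E\log\det G_d\le C_d$.

*Lower bound for $\det G_\beta$.* Let $N'=\lceil(1+1/\beta)N\rceil$, and let $v_1,\dots,v_{N'}$ be the shortest integer vectors, in order of length. Let $\Phi$ be the corresponding $N\times N'$ matrix from Proposition 1. Let $L_r$ be the value of $L$ at radius $2\pi(|v_r|+\sqrt d)$.

Write $\xi=2\pi(v+\zeta)$ with $v\in\mathbb Z^d$ and $\zeta\in[0,1)^d$, and keep only $v_1,\dots,v_{N'}$. This gives
$$G_\beta\succeq\int_{[0,1)^d}U_\zeta\,\Phi\operatorname{diag}(e^{-\beta L_r})\Phi^*\,U_\zeta^*\,d\zeta,$$
where $U_\zeta=\operatorname{diag}(e^{2\pi i\zeta\cdot z_j})$ is unitary. Concavity of $\log\det$ and the Cauchy–Binet formula give
$$\log\det G_\beta\ge\log\det(\Phi\Phi^*)-\beta\sum_{r=N'-N+1}^{N'}L_r .$$
By Proposition 1 and $d\ge2$, the first term has expectation at least $-C_dN\log\beta$. Counting integer points gives $L_r=(2/d)\log(r/N)+o(1)$, uniformly over the sum. Also $\int_{1/\beta}^{1+1/\beta}\log u\,du\le-1+C\beta^{-1}\log\beta$. Hence
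$$\liminf N^{-1}\mathbb E\log\det G_\beta\ge2\beta/d-C_d\log\beta .$$

*Conclusion.* Inserting both bounds in (S9) gives
$$\limsup\Big\{1+\frac d{2N}\mathbb E\operatorname{tr}(LP)\Big\}\le C_d\frac{\log\beta}\beta .$$
Put $u=(|\xi|/\Omega)^d$ and $u_0=(\hat\kappa/\Omega)^d\asymp1/N$. Then $L\ge(2/d)\log\max(u,u_0)$. Since $\bar n$ is a distribution function, integration by parts gives
$$\int_{u_0}^\infty\{\min(u,1)-\bar n(u)\}\frac{du}u\le1+\frac d{2N}\mathbb E\operatorname{tr}(LP).$$
The integrand is nonnegative for $u\ge1$. For any $\varepsilon>0$, (S3) gives $\bar n(u)\le(1+\varepsilon)u+C_\varepsilon/N$. So the negative part of the integrand has integral at most $\varepsilon+C_\varepsilon N^{-1}\log(1/u_0)$. Finally, $(0,u_0)$ contributes at most $u_0$ to the integral in the lemma. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Consider a cell $Q$ that is a full cube. Mark each knot at $x\in Q$ with probability $q_Q^-/q(x)$. Given their number, the marked knots are independent and uniform in $Q$. With probability tending to one, there are at least $N=\lfloor kq_Q^-|Q|-k^{2/3}\rfloor$ of them. Discarding knots can only lower $n_Q$, so
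$$t|Q|-\mathbb En_Q(t)\le|Q|(t-q_Q^-)_++\frac Nk\Delta_N(kt|Q|/N)+o(1).$$
For the remaining cells use $n_Q\ge0$. Their total volume vanishes as the grid is refined. Lemmas 3 and 5, followed by refinement, give

$$\limsup_{k\to\infty}\int_\eta^T\{\mathbb EM(t)-M_q(t)\}_+\frac{dt}t\le C_d(\sup p)\frac{\log\beta}\beta\qquad(0<\eta<T<\infty). \tag{S10}$$

It remains to control small $t$ uniformly in $\hat\nu$. Choose $\nu_0\ge d$ so large that $a=1+2\nu_0/d$ satisfies $1-\gamma/a>\max(\alpha,0)$. By (S7) and Lemma 1 at $\nu_0$,
$$\limsup_k\mathbb EM(t)\le Ct^a\qquad(t\le1,\ \hat\nu\ge\nu_0),$$
with $C$ independent of $\hat\nu$. For each $\hat\nu$, the domination noted after Lemma 1 lets us integrate this bound over $(0,\eta)$.

In (S1), use this bound on $(0,\eta)$, (S10) on $[\eta,T]$, and $M(t)\le t$ beyond $T$. Letting $T\to\infty$, we obtain
$$\limsup k^{\gamma-1}\mathbb ER_k\le J(q)+C\eta^{a-\gamma}+C\eta^{-\gamma}\frac{\log\beta}\beta .$$
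Take $\eta^a=\beta^{-1}\log\beta$. The excess is $O\{(\beta^{-1}\log\beta)^{1-\gamma/a}\}=O(\hat\nu^{-\alpha})$. The statement for $q^*$ follows from (2). ∎

### S6 Proof of Theorem 4

Put $\lambda=\hat\tau^2/n=n^{-\hat\gamma/\gamma}$, so that $\lambda k^{\hat\gamma}\to0$. Let $f_\lambda$ minimize $V(f-s)+\lambda\|s\|_{\hat c}^2$ over $s\in S$, and let $R_k^\lambda$ be the mean of this minimum over $f$.

*Step 1: the penalty is negligible.* The minimum is the squared distance from $(f,0)$ to the subspace $\{(s,\sqrt\lambda s):s\in S\}$ of a product Hilbert space. So (S1) and (S2) hold for the penalized analogue $M^\lambda$ of $M$. Lemma 1 also holds, since the interpolants in its proof have penalty at most $C\lambda(kt)^{\hat\gamma}\le Ct^{\hat\gamma}$. We now show that $\mathbb E\{M^\lambda(t)-M(t)\}\to0$ for each $t$.

Fix $\varepsilon>0$ and put $h=(\varepsilon/k)^{1/d}$. Discard the knots outside a sufficiently large compact subset of $\operatorname{int}\mathcal X$, and those within $h$ of another knot. This removes $O(\varepsilon k)$ knots on average. By Lemma 2, the remaining span has a subspace $W$ of bounded codimension on which $\|s\|_2^2\le CV(s)$.

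For $h$-separated points, Ingham's inequalities state that
$$\int_{B'}\Big|\sum_ja_je^{-i\xi\cdot z_j}\Big|^2d\xi\asymp h^{-d}\sum_j|a_j|^2$$
for every ball $B'$ of radius $C_d/h$ (Komornik and Loreti, 2005, Chapter 8). For $s=\sum a_j\hat c(\cdot,z_j)$, they give $\|s\|_2^2\ge c_0h^{4\hat m-d}\sum|a_j|^2$. They also bound the contribution of $|\xi|>1/h$ to $\|s\|_{\hat c}^2$ by $Ch^{2\hat m-d}\sum|a_j|^2$. The contribution of $|\xi|\le1/h$ is at most $Ch^{-2\hat m}\|s\|_2^2$.

Thus $\|s\|_{\hat c}^2\le C_\varepsilon k^{\hat\gamma}V(s)$ on $W$, and
$$M(t)\le M^\lambda(t)\le M_W(t)+C_\varepsilon t\lambda k^{\hat\gamma}.$$
By (S2), $\mathbb EM_W(t)\le\mathbb EM(t)+O(\varepsilon)+o(1)$, which proves the claim. Dominated convergence then gives $\mathbb ER_k^\lambda=\mathbb ER_k+o(k^{1-\gamma})$.

*Step 2: the sampling error is negligible.* Condition on the knots and on $f$. Let $\phi=(\phi_1,\dots,\phi_k)^\top$ be a real orthonormal basis of $S$ for the squared norm $V(s)+\lambda\|s\|_{\hat c}^2$. The interpolation inequality $\|s\|_\infty\le C\|s\|_2^{1-1/\hat\gamma}\|s\|_{H^{\hat m}}^{1/\hat\gamma}$ on $\mathcal X$ gives $|\phi(x)|^2\le Cn^{1/\gamma}$.

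The coefficient vector of $\tilde f_{\hat c}-f_\lambda$ is $G^{-1}D$, where
$$G=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top+\lambda(\langle\phi_j,\phi_l\rangle_{\hat c})_{j,l},\qquad D=\frac1n\sum_i\{y_i-f_\lambda(x_i)\}\phi(x_i)-\lambda\langle f_\lambda,\phi\rangle_{\hat c}.$$
Here $G$ has mean $\mathrm{Id}$, $D$ has mean zero, and
$$\mathbb E|D|^2\le\{\tau^2k+Cn^{1/\gamma}V(f-f_\lambda)\}/n.$$
After averaging over $f$ and the knots, this is $o(k^{1-\gamma})$.

By the matrix Chernoff inequality (Tropp, 2012), $G\succeq\mathrm{Id}/2$ outside an event of probability at most $k\exp(-c_0n^{1-1/\gamma})$. That event depends only on the knots and locations, and $V(\tilde f_{\hat c})\le C(n\lambda)^{-1}\sum y_i^2$ always holds. Its contribution to the risk is therefore $o(k^{1-\gamma})$.

The triangle inequality and Step 1 now give $\mathbb EV(\tilde f_{\hat c}-f)\le\mathbb ER_k+o(k^{1-\gamma})$. The reverse inequality is (1). ∎

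## References

- Agarwal, G. G. and Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* 8.
- Aldroubi, A., Unser, M. and Eden, M. (1992). Cardinal spline filters: stability and convergence to the ideal sinc interpolator. *Signal Process.* 28.
- Arcangéli, R., López de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107.
- Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. *J. R. Stat. Soc. B* 70.
- Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. *ICML*.
- Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques, Part I. *IEEE Trans. Signal Process.* 47.
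- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146.
- Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *J. Mach. Learn. Res.* 21.
- de Boor, C., DeVore, R. A. and Ron, A. (1994). Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. *Trans. Amer. Math. Soc.* 341.
- Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.
- Komornik, V. and Loreti, P. (2005). *Fourier Series in Control Theory*. Springer.
- Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117.
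- Lyubarskii, Yu. and Madych, W. R. (1994). The recovery of irregularly sampled band limited functions via tempered splines. *J. Funct. Anal.* 125.
- Mak, S. and Joseph, V. R. (2018). Support points. *Ann. Statist.* 46.
- Nieman, D., Szabó, B. and van Zanten, H. (2022). Contraction rates for sparse variational approximations in Gaussian process regression. *J. Mach. Learn. Res.* 23.
- Petersen, D. P. and Middleton, D. (1962). Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces. *Inform. Control* 5.
- Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.
- Schreiber, J. (2026). Spectral landmarks: alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336.
- Song, Y., Dai, W. and Genton, M. G. (2022). Large-scale low-rank Gaussian process prediction with support points. arXiv:2207.12804.
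- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tucci, G. H. and Whiting, P. A. (2012). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.
- Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109.
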